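# Minimax exponents for the Lebesgue decomposition of a distribution, with applications to adaptive estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $P$ be a law on the unit cube of $\mathbb R^d$ whose absolutely continuous part has a $\beta$-Hölder density. Its singular part has arbitrary mass and unknown support, and charges $O(\delta^{-s})$ dyadic cubes of side $\delta$, where $s<d$. We determine, up to logarithmic factors, the minimax sup-norm risks for estimating the density and the distribution functions of the two parts from $n$ observations. Two thresholds are exact. The classical rate for the density remains attainable if and only if $s\le\beta d/(2\beta+d)$, and the distribution functions can be estimated at rate $n^{-1/2}$ if and only if $s\le d/2$. For $s<d/2$ they can be estimated as well as if each observation were labelled with the part it came from. Given the Hölder radius, the density estimator can adapt either to the smoothness or to the singular part, but no estimator adapts to both. The lower bounds hide a smooth bump in a system of fractal percolation clusters.

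**Keywords** Lebesgue decomposition · Singular measures · Sup-norm · Adaptive estimation · Fractal percolation

**Mathematics Subject Classification** Primary: 62G07; Secondary: 62C20, 28A80

## 1 Introduction

Giné and Nickl [9] constructed an estimator of a law $P$ on the line that is efficient for the distribution function whatever $P$ may be. When $P$ has a Hölder density, it also recovers the density at the optimal sup-norm rate. This second property is lost as soon as $P$ has a single atom, since the estimator then reverts to the empirical measure. Remark 3 of [9] leaves the separate estimation of the components of $P$ aside. Later work on sup-norm estimation, such as [10, 14, 17], concerns laws that have a density.

Every law has a Lebesgue decomposition $P=p\,dx+\nu$. The first aim of this article is to find out how well it can be estimated. A uniform rate requires a quantitative form of singularity, because a sample cannot distinguish a density from a large number of small atoms (compare [7]). We use box counting: on the unit cube of $\mathbb R^d$, $\nu$ may charge at most $A\delta^{-s}$ dyadic cubes of side $\delta$. Nothing else is assumed about its mass, location or regularity.

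For $p$ in a $\beta$-Hölder ball, Theorem 2 shows that the minimax sup-norm risks are $n^{-a}$ up to powers of $\log n$, with the following exponents $a$.

| Dimension of $\nu$ | Density $p$ | Distribution function of either part |
|---|---|---|
| $0\le s\le\frac{\beta d}{2\beta+d}$ | $\frac{\beta}{2\beta+d}$ | $\frac12$ |
| $\frac{\beta d}{2\beta+d}\le s\le\frac d2$ | $\frac{\beta(d-s)}{d(\beta+d)}$ | $\frac12$ |
| $\frac d2\le s<d$ | $\frac{\beta(d-s)}{d^2+2\beta(d-s)}$ | $\frac{(\beta+d)(d-s)}{d^2+2\beta(d-s)}$ |

The density rate in the first row and the entries $1/2$ hold with no logarithmic loss relative to the case $\nu=0$.

The role of $d/2$ has a simple explanation. In a cube of volume $v\ge1/n$, a singular mass of order $\sqrt{v/n}$ is comparable to the sampling noise, and there may be $v^{-s/d}$ such cubes. Small cubes conceal less mass in total when $s<d/2$, and large cubes conceal less when $s>d/2$.

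It is much less evident that this count gives the right answer. The singular part produces clusters and near-ties at every scale, and one might hope to infer the concealed mass from them. The main work is to show that this gains at most a logarithmic factor. We match moments, as in [15, 23], but of the amplitudes of random fractals [18]. For $s<d/2$ the second moment method, used for related detection problems in [1], does not give the required bound. We bound the likelihood ratio in $L^{d/(d-s)}$ instead, for complex amplitudes, and this reduces the problem to a critical branching process. Fractional moments with a complex parameter were used for branching random walks by Biggins [3].

The second aim is adaptation. If the Hölder ball is known, one estimator attains our upper bound for every $s$ and is consistent for every singular $\nu$. If $s$ and $A$ are known, one can adapt to $\beta$ (Theorem 3). For $s<d/2$, Theorem 4 gives a counterpart of the adaptation theorem of [9] for mixed laws. Proposition 2 shows that simultaneous adaptation to $\beta$ and $s$ is impossible.

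The closest earlier work that we know of is the following. Liu and Gao [16] obtained pointwise minimax rates under arbitrary contamination of small total mass. They also found that one can adapt to the mass or to the smoothness but not to both, and we use their reversal of Lepski's method [13]. Here the singular mass need not be small. Saha and Ramdas [19] deal with atoms by removing repeated observations. Singular components and background clutter appear in [4, 6, 8], where the aim is to recover features, clusters or manifolds. Our density estimator uses the sign of the contamination, as is done for a Gaussian location parameter in [5], together with a polynomial envelope as in boundary regression [11].

We do not determine the power of the logarithm in the nonclassical rates. The results are asymptotic, the adaptive procedures use a known bound on the Hölder radius, and no attempt is made to obtain practical constants.

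## 2 Basic notation

Let $X_1,\dots,X_n$ be independent with law $P$ on $\mathbb I=[0,1)^d$, and let $P_n$ be their empirical measure. The distribution function of a measure $\mu$ is $x\mapsto\mu([0,x))$, $x\in[0,1]^d$.

Write $P=P^a+\nu$, where $P^a=p\,dx$ and $\nu$ is carried by a Lebesgue null set $S$. Let $P_n^a$ be the restriction of $P_n$ to the complement of $S$; it is not observable. The distribution functions of $P^a$, $\nu$, $P_n$, $P_n^a$ and $P_n-P_n^a$ are denoted by $F^a$, $F^s$, $F_n$, $F_n^a$ and $F_n^s$.

A number is *dyadic* if it equals $2^{-j}$ for an integer $j\ge0$. The partition of $\mathbb I$ into half-open dyadic cubes of side $\delta$ is $\mathcal D(\delta)$, and $\delta_n$ is the smallest dyadic number with $n\delta_n^d\ge1$. We write $|W|$ for the volume of $W$ and $\|f\|_W$ for $\sup_W|f|$.

The ball $\mathcal H(\beta,L)$ consists of the functions whose partial derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$, those of the highest order being Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. For $0\le s<d$, we write $\nu\in\mathcal S(s,A)$ if
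$$\#\{Q\in\mathcal D(\delta):\nu(Q)>0\}\le A\delta^{-s}\quad\text{for every dyadic }\delta .$$
Such a measure is singular. Let $\mathcal P(\beta,L,s,A)$ be the set of laws with $p\in\mathcal H(\beta,L)$ and $\nu\in\mathcal S(s,A)$. Throughout, $L\ge2$ and $A\ge1$. Put
$$\alpha=\min\Big(2,\frac d{d-s}\Big),\qquad d_s=\frac{d^2}{d-s},\qquad \rho_n=n^{-1/(\alpha\beta+d_s)},$$
$$r_n=\Big(\frac{\log n}n\Big)^{\beta/(2\beta+d)}+\rho_n^\beta .$$
Positive constants $c,C$ may change from line to line, and never depend on $n$ or on the particular law in a class. All bounds are asserted for $n$ large, uniformly over the class in question.

## 3 An inequality for a minorant estimator, and minimax rates

Since $\nu\ge0$, the measure $p\,dx$ lies below $P$. On each cube we shall choose the largest polynomial that is not seen, at any scale, to exceed $P$.

For a dyadic cube $Q$ and $u\in\mathbb R$, let $B$ be binomial with parameters $n$ and $(u\vee0)\wedge1$, and define
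$$Y_Q(u)=\sum_{k=0}^n\operatorname{sign}\big(nP_n(Q)-k\big)\Pr(B=k).$$
This statistic lies in $[-1,1]$. It is nondecreasing in $P_n(Q)$, and continuous and nonincreasing in $u$.

Fix an integer $\ell\ge0$, and let $b$ be the power of two given by Lemma 2 in the Appendix. Divide a dyadic cube $W$ of side $\rho\ge\delta_n$ into $b^d$ equal subcubes $V$. A polynomial $q$ of degree at most $\ell$ is *admissible* on $W$ if $\|q\|_W\le n$ and
$$\frac{\delta^d}{|V|}\sum_{Q\in\mathcal D(\delta),\,Q\subset V}Y_Q\Big(\int_Qq\Big)\ \ge\ -t(\delta),\qquad t(\delta)=\sqrt{\frac{8\delta^d\log n}{|V|}},\tag{1}$$
for every such $V$ and every dyadic $\delta\in[\delta_n,\rho/b]$. The admissible polynomials form a compact set containing $0$. Let $\hat q_W$ be a measurably chosen maximizer of $\int_Wq$ over this set. The estimator $\hat p_\rho$ equals $\hat q_W$, truncated to $[0,L]$, on each $W\in\mathcal D(\rho)$.

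Let $e(W)$ be the distance in $\|\cdot\|_W$ from $p$ to the polynomials of degree at most $\ell$, and set
$$\eta(W,\delta)=\frac{\delta^d}{|W|}\sum_{Q\in\mathcal D(\delta),\,Q\subset W}\min\big(1,n\nu(Q)\big)+\sqrt{\frac{\delta^d\log n}{|W|}} .$$

**Theorem 1** *Suppose that $0\le p\le L$, and let $\nu$ be arbitrary. There are constants $c_0,C$, depending only on $d,\ell,L$, such that with probability at least $1-n^{-2}$,*
$$\|\hat q_W-p\|_W\le C\Big(e(W)+\frac{\eta(W,\delta)}{\sqrt{n\delta^d}}\Big)\tag{2}$$
*simultaneously for all dyadic cubes $W$ and all dyadic $\delta\ge\delta_n$ with $\eta(W,\delta)\le c_0$.*

*Proof* Fix such $W$ and $\delta$, and write $v=\delta^d$, $e=e(W)$ and $\eta=\eta(W,\delta)$. The condition $\eta\le c_0$ gives $v\le c_0^2|W|/\log n$. Hence $\delta$ is one of the scales in (1), and $(L+1)v\le1/2$.

Let $q_0$ be a best polynomial approximation to $p$ on $W$, and put
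$$\varepsilon=C_1\eta/\sqrt{nv},\qquad q_-=q_0-e,\qquad q_+=q_0+e+\varepsilon .$$
The constant $C_1$ is chosen below, and $c_0=1/C_1$. Thus $\varepsilon\le1$.

Multinomial counts are negatively associated, and so are nondecreasing functions of the individual counts [12]. Hoeffding's inequality therefore applies to the averages in (1). For a fixed polynomial, a deviation from the mean by more than $t(\delta)$ in a given direction has probability at most $n^{-4}$. There are $O(n\log n)$ triples $(W,V,\delta)$. So, outside an event of probability $n^{-2}$, no such deviation occurs for any of the polynomials $q_\pm$.

We have $q_-\le p$, so $\int_Qq_-\le P(Q)$ for every $Q\subset W$. By Lemma 1, the corresponding terms in (1) have nonnegative means. Hence $q_-$ is admissible, and
$$\int_W(\hat q_W-q_0)\ge-e|W|.$$

On the other hand, $\int_Qq_+\ge P^a(Q)+\varepsilon v$ for $Q\in\mathcal D(\delta)$, $Q\subset W$. Lemma 1 gives
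$$EY_Q\Big(\int_Qq_+\Big)\le-c\min\Big(1,\frac{n\varepsilon v}{\sqrt{1+(L+1)nv}}\Big)+2\min(1,n\nu(Q)).$$
The first term on the right is at most $-cC_1\eta/\sqrt{L+2}$. The average of the second over $Q\subset V$ is at most $2b^d\eta$, and $t(\delta)\le\sqrt{8b^d}\,\eta$. If $C_1$ is large enough, $q_+$ therefore violates (1) on every $V$.

By monotonicity of $Y_Q$, each $V$ then contains a point at which $\hat q_W<q_+$. Lemma 2, applied to $\hat q_W-q_0$, yields $\|\hat q_W-q_0\|_W\le C(e+\varepsilon)$, and (2) follows. □

For the consequences below, let $p\in\mathcal H(\beta,L)$ with $\beta\le\ell+1$. By Taylor's formula, the term $Ce(W)$ in (2) is at most $C_0\rho^\beta$ on cubes of side $\rho$, where $C_0=C_0(d,\ell,L)$. We work on the event of Theorem 1.

**1. Arbitrary singular parts.** Put
$$\omega_n(\nu)=\sum_{Q\in\mathcal D(\delta_n)}\min\big(\nu(Q),1/n\big).$$
Taking $\delta=\delta_n$ in (2) gives, for all dyadic $\rho\ge\delta_n$,
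$$\|\hat p_\rho-p\|_\infty\le C_0\rho^\beta+C\Big(\sqrt{\frac{\log n}{n\rho^d}}+\frac{\omega_n(\nu)}{\rho^d}\Big).\tag{3}$$
If $\eta(W,\delta_n)>c_0$ for some $W\in\mathcal D(\rho)$, then the last bracket is bounded below, and (3) holds because of the truncation.

Moreover, $\omega_n(\nu)\to0$ for every singular $\nu$. Indeed, a compact null set carries all but an arbitrarily small part of $\nu$, the cubes of $\mathcal D(\delta_n)$ that meet it have total volume tending to zero, and $1/n\le|Q|$.

**2. Singular parts of dimension $s$.** If $\nu\in\mathcal S(s,A)$, then for all dyadic $\rho\ge\delta_n$,
$$\|\hat p_\rho-p\|_\infty\le C_0\rho^\beta+C'\sigma(\rho),\qquad \sigma(\rho)=\sqrt{\frac{\log n}{n\rho^d}}+(n\rho^{d_s})^{-1/\alpha},\tag{4}$$
where $C'=C'(d,\ell,L,s,A)$.

For $s\le d/2$ this follows from (3), because $\omega_n(\nu)\le An^{s/d-1}$ and $n^{s/d-1}\rho^{-d}=(n\rho^{d_s})^{-1/\alpha}$.

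For $s>d/2$, take the largest dyadic $\delta$ such that $A\delta^{d-s}\le c_0\rho^d/2$ and $\delta^d\log n\le c_0^2\rho^d/4$. Then $\eta(W,\delta)\le c_0$ for all $W\in\mathcal D(\rho)$, and $\delta^d\asymp\min(\rho^{d_s},\rho^d/\log n)$. If $\delta\ge\delta_n$, inequality (2) gives (4). Otherwise $\sigma(\rho)$ is bounded below and (4) is trivial.

**3. Minimax rates.** Define
$$R_n=\inf_{\hat p}\sup_PE\|\hat p-p\|_\infty,\qquad R_n^F=\inf_{\hat F}\sup_PE\|\hat F-F^a\|_\infty,$$
with suprema over $\mathcal P(\beta,L,s,A)$. Since $F_n$ estimates $F^a+F^s$ at rate $n^{-1/2}$, an estimator of either distribution function gives one of the other, at an additional cost of $O(n^{-1/2})$.

**Theorem 2** *Let $\beta>0$, $0\le s<d$, $L\ge2$ and $A\ge1$.*

*(a) For the density,*
$$c\Big[\Big(\frac{\log n}n\Big)^{\beta/(2\beta+d)}+\frac{\rho_n^\beta}{(\log n)^3}\Big]\le R_n\le Cr_n .$$
*In particular, $R_n\asymp(\log n/n)^{\beta/(2\beta+d)}$ if and only if $s\le\beta d/(2\beta+d)$.*

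*(b) If $s\le d/2$, then $R_n^F\asymp n^{-1/2}$. If $s>d/2$, then*
$$c\,\rho_n^{\beta+d}(\log n)^{-3-3d/\beta}\le R_n^F\le C\rho_n^{\beta+d}(\log n)^{1-s/d},$$
*and $\sqrt n\,R_n^F\to\infty$.*

*Proof* The lower bounds $(\log n/n)^{\beta/(2\beta+d)}$ and $n^{-1/2}$ are classical and hold already for $\nu=0$; see [20] for the first. They suffice when $s=0$. The other lower bounds are Proposition 1 below. The upper bound in (a) is (4) with $\rho\asymp r_n^{1/\beta}$. The threshold statements follow by comparing exponents. It remains to prove the upper bounds in (b).

*The case $s\le d/2$.* From the first half of the sample, construct an estimator $\hat p$ with values in $[0,L]$ such that $\|\hat p-p\|_\infty\le n^{-\gamma}$ with probability $1-O(n^{-2})$, for some $\gamma>0$. Condition on such a $\hat p$.

From the second half, use a Poisson number of observations with mean $n'=n/4$. The probability that too few are available is exponentially small, so we may treat their counts $N(\cdot)$ as a Poisson process.

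Let $B$ be a subset of a cube of $\mathcal D(\delta_n)$, and put $u=n'\int_B\hat p$ and $t=n'P(B)-u$. Then $0\le u\le C$, and
$$E\big[e^{zu}(1-z)^{N(B)}\big]=e^{-zt},\qquad0\le z\le1 .$$
Fix an integer $k\ge1/(2\gamma)$. The function
$$\chi(t)=k\sum_{j=1}^k\frac{(1-e^{-t/k})^j}{j}$$
is a linear combination of the functions $e^{-jt/k}$, $0\le j\le k$. So there is a uniformly bounded statistic $U(B)$, a function of $N(B)$ and $u$, with mean $\chi(t)$ and with $U(\emptyset)=0$. The logarithmic series gives $\chi(t)=t+O(|t|^{k+1})$ near zero.

For $x$ in the grid of mesh $1/n$, set
$$\hat F(x)=\int_{[0,x)}\hat p+\frac1{n'}\sum_{Q\in\mathcal D(\delta_n)}U\big(Q\cap[0,x)\big).$$
The cubes not charged by $\nu$ contribute a total bias of order $n^{-\gamma(k+1)}\le n^{-1/2}$. There are at most $A\sqrt n$ other cubes, and each contributes $O(1/n)$.

The centred sums over the cubes contained in $[0,x)$ are rectangular partial sums of at most $n$ independent bounded variables. By the multiparameter Doob inequality [22], the second moment of their maximum is at most $4^d$ times that of the full sum, which is $O(n)$. For each $x$, at most $dn^{1-1/d}$ further cubes meet $[0,x)$. By Hoeffding's inequality, their centred sums have expected maximum $O((n^{1-1/d}\log n)^{1/2})$ over the grid.

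Extend $\hat F$ by rounding $x$ to the grid, which costs $dL/n$, and truncate it to $[0,1]$. Its risk is $O(n^{-1/2})$. Averaging over the Poisson sample size removes the randomization without increasing the risk.

*The case $s>d/2$.* Take $\hat p$ with $\|\hat p-p\|_\infty\le\varepsilon:=C\rho_n^\beta$ with probability at least $1-n^{-2}$. Choose a dyadic $\delta$ with $v=\delta^d\asymp\log n/(n\varepsilon^2)$. Bernstein's inequality, a union bound over the grid of mesh $1/n$ and monotonicity in $x$ give
$$\max_{Q\in\mathcal D(\delta)}\sup_x\big|(P_n^a-P^a)(Q\cap[0,x))\big|\le C\sqrt{v\log n/n}\le C\varepsilon v\tag{5}$$
with probability at least $1-n^{-2}$.

Flag $Q\in\mathcal D(\delta)$ if $P_n(Q)>\int_Q\hat p+C_2\varepsilon v$. Estimate $P^a$ by $\hat p\,dx$ on the flagged cubes and by $P_n$ on the others.

For $C_2$ large, no cube with $\nu(Q)=0$ is flagged, so the estimate equals $P_n^a$ on those cubes. On any other unflagged cube, (5) shows that $(P_n-P_n^a)(Q)\le C\varepsilon v$. On a flagged cube, the estimate and $P_n^a$ differ by at most $C\varepsilon v$ on every set $Q\cap[0,x)$. The distribution function of the estimate is therefore within
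$$CA\varepsilon v^{1-s/d}\le C\rho_n^{\beta+d}(\log n)^{1-s/d}$$
of $F_n^a$. Finally, $E\|F_n^a-F^a\|_\infty=O(n^{-1/2})$. □

**4. Lower bounds.** We now show that the nonclassical terms cannot be improved by more than a power of $\log n$, even if the singular part is known to have finite support.

**Proposition 1** *Let $0<s<d$, and let $\rho$ be the largest dyadic number not exceeding $\rho_n(\log n)^{-3/\beta}$. Over the laws in $\mathcal P(\beta,2,s,1)$ with finitely supported $\nu$, the minimax sup-norm risks for $p$ and $F^a$ are at least $c\rho^\beta$ and $c\rho^{\beta+d}$, respectively.*

*Proof* We construct two priors. One adds a smooth bump to the density, and the other gives the same expected extra mass to the singular part.

*(I) Parameters.* Fix a smooth $\varphi_0\ge0$ with compact support in $(0,1)^d$ and maximum $1$. Put $\varphi=\varphi_0(\cdot/\rho)$ and $\varepsilon=c\rho^\beta$, with $c$ so small that $1+\varepsilon\varphi\in\mathcal H(\beta,2)$.

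Let $\delta$ be the smallest dyadic number with $\delta^{d-s}\ge\rho^d$. Divide $[0,\rho)^d$ into $K$ cubes of side $\delta$ and volume $v$. Then
$$v\asymp\rho^{d_s},\qquad K\le\delta^{-s},\qquad n^c\le K\le n .$$
Set
$$N=2n,\qquad D=\lceil\log n\rceil,\qquad T=2D^2\varepsilon,\qquad\pi=2^{-d/\alpha}.$$
Note that $T\to0$ and $1<2^d\pi\le2^s$. Choose an integer $J\asymp\log n$ with $(2^d\pi)^J\ge n^3$ and $T\pi^{-J}\ge1$. Since $n\rho_n^{\alpha\beta+d_s}=1$, the choice of $\rho$ gives
$$\theta:=Nv(4T)^\alpha\le C(\log n)^{-\alpha-3d_s/\beta}=o(1/J).\tag{6}$$

*(II) Clusters.* In one of the $K$ cubes $Q$, run $J$ generations of fractal percolation: each dyadic child of a surviving cube survives independently with probability $\pi$. The cubes of generation $J$ are called leaves, and $\mathcal F$ is the set of surviving leaves. A *cluster of amplitude $t$* is the measure with density $t\pi^{-J}\varphi$ on the surviving leaves. Its mean is $t\varphi1_Q\,dx$.

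Let $\Pi$ be the law of a Poisson process on $\mathbb I$ with constant intensity $N$. Add $N$ times a cluster to the intensity, and average over $\mathcal F$. The resulting law has $\Pi$-density $\Lambda_Q(t)$, where
$$\Lambda_Q(z)=E_{\mathcal F}\prod_{i\in\mathcal F}(1+Z_i(z)),$$
$$1+Z_i(z)=\exp\Big(-Nz\pi^{-J}\int_i\varphi\Big)\prod_{X\in i}\big(1+z\pi^{-J}\varphi(X)\big).$$
The last product is over the points of the process in leaf $i$. These are entire functions of $z$. Under $\Pi$, the variables $Z_i(z)$ are independent and centred for every complex $z$.

Let $|z|\le4T$, and put $w=Nv2^{-dJ}$ and $y=4T\pi^{-J}\ge1$. Because $\pi^{-\alpha}=2^d$, we have $wy^\alpha=\theta$, whatever the value of $J$. In particular $w\le wy\le\theta\le1$.

If leaf $i$ contains no point, then $|Z_i(z)|\le e^\theta-1$. The complementary event has probability at most $w$, and the integral of $|1+Z_i(z)|^\alpha$ over it is at most
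$$e^{\alpha wy}\big(e^{w(1+y)^\alpha}-1\big)\le C\theta .$$
Hence $E_\Pi|Z_i(z)|^\alpha\le C\theta$. By (6) and Lemma 3, $E_\Pi|\Lambda_Q(z)|\le2$ on the whole disc. Cauchy's formula now gives
$$\Lambda_Q(z)=\sum_{k\ge0}z^k\Lambda_{Q,k},\qquad E_\Pi|\Lambda_{Q,k}|\le2(4T)^{-k}.\tag{7}$$
The first two coefficients are $\Lambda_{Q,0}=1$ and $\Lambda_{Q,1}=\sum_{X\in Q}\varphi(X)-N\int_Q\varphi$.

*(III) The priors.* Markov's inequality for polynomials $f$ of degree at most $D$ reads $|f'(0)|\le(2D^2/T)\|f\|_{[0,T]}$. By the Hahn–Banach and Riesz theorems, there is a signed measure $m=m_+-m_-$ on $[0,T]$, of total variation at most $1$, such that
$$\int f\,dm=\varepsilon f'(0)\quad\text{whenever }\deg f\le D.\tag{8}$$
Taking $f=1$ shows that $m_+$ and $m_-$ have mass at most $1/2$ each.

Independently in each of the $K$ cubes, draw a Poisson process of amplitudes with intensity $m_\pm$, and an independent cluster for each amplitude. Let $\mu_\pm$ be the sum of all these clusters.

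Now move the mass of every leaf of every cluster to a single point, drawn independently from the density proportional to $\varphi$ on that leaf. This turns $\mu_\pm$ into a finitely supported measure $\nu_\pm$. Define
$$M_+=dx+\nu_+,\qquad M_-=(1+\varepsilon\varphi)\,dx+\nu_-,\qquad P_\pm=M_\pm/M_\pm(\mathbb I).$$

*(IV) The priors cannot be distinguished.* Consider Poisson observations with intensities $NM_\pm$, at first with $\mu_\pm$ in place of $\nu_\pm$.

Superposition of point configurations makes the finite signed measures on configurations a commutative Banach algebra, with convolution $*$, total variation norm, and unit $\mathbf 1$ concentrated at the empty configuration. Let $\Gamma_{Q,t}$ be the law of the points generated by one cluster, and let $\Delta_x$ be the unit mass at the configuration $\{x\}$. The two marginal laws of the data are $\Pi*\exp(G_\pm)$, where
$$G_+=\sum_Q\int(\Gamma_{Q,t}-\mathbf 1)\,dm_+(t),$$
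$$G_-=\sum_Q\int(\Gamma_{Q,t}-\mathbf 1)\,dm_-(t)+N\varepsilon\int(\Delta_x-\mathbf 1)\varphi(x)\,dx .$$
We have
$$e^{G_+}-e^{G_-}=\int_0^1(G_+-G_-)*e^{uG_++(1-u)G_-}\,du,$$
and each exponential under the integral is a probability measure. The distance between the marginal laws is therefore at most $\|\Pi*(G_+-G_-)\|$.

By the Mecke formula, the convolution of $\Pi$ with the last term of $G_-$ has $\Pi$-density $\varepsilon\sum_Q\Lambda_{Q,1}$. Thus (7) and (8) give
$$\|\Pi*(G_+-G_-)\|\le\sum_QE_\Pi\Big|\int\Lambda_Q(t)\,dm(t)-\varepsilon\Lambda_{Q,1}\Big|\le2K\sum_{k>D}4^{-k}\to0 .$$

The observations generated by $\mu_\pm$ and by $\nu_\pm$ can be coupled to agree unless some leaf of some cluster generates two or more points. This has probability at most
$$K(2^d\pi)^J\big(NTv(2^d\pi)^{-J}\big)^2\le N^2(2^d\pi)^{-J}\to0 .$$
Finally, $M_\pm(\mathbb I)\ge1$, so with probability tending to one there are at least $n$ points. A random selection of $n$ of them is a sample from $P_\pm$. Hence the two prior mixtures of $P_\pm^n$ are at total variation distance $o(1)$.

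*(V) The priors concentrate on the class.* Count the surviving cubes of generation $k$ in all clusters, and divide by $(2^d\pi)^k$. This is a martingale in $k$ with mean at most $K/2$. Its variance is $O(K)$ uniformly in $k$, since the branching is supercritical. By Doob's inequality it stays below $K$ with probability tending to one.

On that event, $\nu_\pm$ charges at most $K2^{sk}\le(2^{-k}\delta)^{-s}$ cubes of side $2^{-k}\delta$. This remains true for $k>J$, because each leaf of a cluster carries at most one atom. At a scale $\delta'\ge\delta$, the number of charged cubes is at most $\max(1,K(\delta/\delta')^d)\le(\delta')^{-s}$. So $P_\pm\in\mathcal P(\beta,2,s,1)$.

*(VI) The parameters are separated.* By (8), $M_+(\mathbb I)$ and $M_-(\mathbb I)$ have the same mean $\bar M\in[1,2]$. Their standard deviations are at most
$$CTv\sqrt K\le CD^2\varepsilon\rho^d/\sqrt K=o(\varepsilon\rho^d).$$
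With probability tending to one, the densities of the absolutely continuous parts of $P_+$ and $P_-$ are therefore uniformly within $o(\varepsilon\rho^d)$ of $1/\bar M$ and $(1+\varepsilon\varphi)/\bar M$, respectively. They differ by at least $c\varepsilon$ in sup-norm, and their integrals differ by at least $c\varepsilon\rho^d$.

An estimator whose maximal risk is a small enough multiple of the relevant separation would give a test between the two priors with total error probability below $1/2$. This contradicts (IV). □

## 4 Adaptive estimation of the decomposition

The estimators $\hat p_\rho$ use neither $\beta$ nor $s$, so only $\rho$ has to be selected.

**Theorem 3** *(a) Given $\beta$ and $L$, there is an estimator $\hat p$ whose maximal sup-norm risk over $\mathcal P(\beta,L,s,A)$ is $O(r_n)$ for every $s<d$ and every $A$. For every law with $p\in\mathcal H(\beta,L)$, whatever its singular part, the same estimator satisfies*
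$$E\|\hat p-p\|_\infty\le C\Big[\Big(\frac{\log n}n\Big)^{\beta/(2\beta+d)}+\omega_n(\nu)^{\beta/(\beta+d)}\Big]\to0 .$$

*(b) Given $s,A,L$ and $\ell$, there is an estimator whose maximal sup-norm risk over $\mathcal P(\beta,L,s,A)$ is $O(r_n)$ for every $0<\beta\le\ell+1$.*

*Proof* All scales below are dyadic and at least $\delta_n$. Given radii $a(\rho)$, call a set of scales *compatible* if
$$\|\hat p_\rho-\hat p_{\rho'}\|_\infty\le a(\rho)+a(\rho')$$
for all $\rho,\rho'$ in the set. We work on the event of Theorem 1, whose complement contributes at most $Ln^{-2}$ to the risk.

(a) Take $\ell=\lceil\beta\rceil-1$ and $a(\rho)=2C_0\rho^\beta$. Let $\hat\rho$ be the smallest scale for which $\{\rho\ge\hat\rho\}$ is compatible, and put $\hat p=\hat p_{\hat\rho}$.

Suppose that $\|\hat p_\rho-p\|_\infty\le a(\rho)$ for all $\rho\ge\rho_*$. Then $\hat\rho\le\rho_*$, and the triangle inequality gives $\|\hat p-p\|_\infty\le3a(\rho_*)$. By (4), we can take $\rho_*\asymp r_n^{1/\beta}$. By (3), we can also take
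$$\rho_*\asymp(\log n/n)^{1/(2\beta+d)}+\omega_n(\nu)^{1/(\beta+d)},$$
the claim being trivial if the required scale exceeds $1$.

(b) Take $a(\rho)=(C_0+C')\sigma(\rho)$, and let $\hat\rho$ be the largest scale for which $\{\rho\le\hat\rho\}$ is compatible. Let $\rho_*$ be the largest scale with $\rho_*^\beta\le\sigma(\rho_*)$. By (4), $\hat\rho\ge\rho_*$. Hence $\|\hat p_{\hat\rho}-p\|_\infty\le3a(\rho_*)\le Cr_n$. □

Below the critical dimension, all the estimation tasks can be carried out by one measure, which remains a good estimator when the assumptions fail.

**Theorem 4** *Given $s<d/2$, $A$, $L$ and $\ell$, there is an estimator $\hat P=\check p\,dx+\hat\nu$, with $\hat\nu$ finitely supported and $\check p$ not necessarily nonnegative, with the following properties. Write $\hat F^a$ and $\hat F^s$ for the distribution functions of its two parts.*

*(i) For every law $P$ on $\mathbb I$,*
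$$\|\hat F^a+\hat F^s-F_n\|_\infty\le n^{-1/2}(\log n)^{-1/4}.$$

*(ii) For every $0<\beta\le\ell+1$, uniformly over $\mathcal P(\beta,L,s,A)$,*
$$\|\check p-p\|_\infty=O_P(r_n),\qquad\|\hat F^a-F_n^a\|_\infty+\|\hat F^s-F_n^s\|_\infty=o_P(n^{-1/2}).$$

*Consequently, for each $P$ in this class, $\sqrt n(\hat F^a-F^a,\hat F^s-F^s)$ converges in law, for the sup-norm, to the $P$-Brownian bridge indexed by the sets $[0,x)\setminus S$ and $[0,x)\cap S$.*

*Proof* Call $Q\in\mathcal D(\delta_n)$ *crowded* if it contains more than $\log n$ observations. Let $\tilde F$ be the distribution function of the restriction of $P_n$ to the uncrowded cubes.

We use a constraint of the kind considered in [2, 9]. Let $\mathcal G$ be the set of rational-valued dyadic step functions whose primitives are uniformly within $n^{-1/2}(\log n)^{-1/4}$ of $\tilde F$. If $\mathcal G$ is empty, put $\hat P=P_n$. Otherwise, let $\hat\nu$ be the restriction of $P_n$ to the crowded cubes, and choose $\check p\in\mathcal G$ minimizing, to within $1/n$, the sup-norm distance to the estimator $\hat p$ of Theorem 3(b). Then (i) holds by construction.

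Now let $P\in\mathcal P(\beta,L,s,A)$. The probability that some $Q\in\mathcal D(\delta_n)$ has $nP_n^a(Q)>\log n$ is at most $n(e2^dL/\log n)^{\log n}$, which tends to zero. If there is no such cube, observations are assigned to the wrong part only in cubes charged by $\nu$, and there are at most $\log n$ of them in each. Hence, with probability tending to one,
$$\|\tilde F-F_n^a\|_\infty\le An^{s/d-1}\log n .\tag{9}$$

Take a dyadic $h\asymp1/\log n$, and consider
$$p^*=p+\sum_{Q\in\mathcal D(h)}\frac{(P_n^a-P^a)(Q)}{|Q|}\,1_Q .$$
We have $\|p^*-p\|_\infty=O_P(n^{-1/2}(\log n)^d)=o_P(r_n)$.

The primitive of $p^*-p$ is the multilinear interpolant of $F_n^a-F^a$ on the grid of mesh $h$. So the distance from the primitive of $p^*$ to $F_n^a$ is at most the oscillation of $F_n^a-F^a$ at scale $h$. This is the supremum of an empirical process over a bounded VC-type class with variances at most $dLh$. The moment bound for such classes (see [9, Proposition 3]) gives it an expectation of order
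$$\sqrt{h\log(1/h)/n}+\log(1/h)/n=o\big(n^{-1/2}(\log n)^{-1/4}\big).$$
Together with (9), this shows that, with probability tending to one, $\mathcal G$ contains a function uniformly within $1/n$ of $p^*$. Therefore
$$\|\check p-p\|_\infty\le2\|\hat p-p\|_\infty+o_P(r_n).$$
The remaining assertion in (ii) follows from (9) and the definition of $\mathcal G$. The limit theorem follows because the sets $[0,x)\setminus S$ and $[0,x)\cap S$ form a VC class. □

The two parts of Theorem 3 cannot be combined.

**Proposition 2** *Let $0<s<d$ and $0<\beta<ds/(2(d-s))$. Suppose an estimator has maximal sup-norm risk at most $n^{-\beta/(2\beta+d)+o(1)}$ over the probability densities in $\mathcal H(\beta,2)$. Then, for large $n$, its maximal risk over the laws with constant $p$ and $\nu\in\mathcal S(s,1)$ is at least $n^{-\beta/(2\beta+d)}$.*

*Proof* The condition on $\beta$ means that $d_s>2\beta+d$. We can therefore choose $\gamma<1/(2\beta+d)$ with $\gamma(2\beta+d+d_s)>2$. Take a dyadic $\rho\asymp n^{-\gamma}$, and define $\varphi,\varepsilon,\delta,v,K$ as in step (I) of Proposition 1.

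Let $P_1$ have density proportional to $1+\varepsilon\varphi$. Obtain a random law $P_0$ by moving the mass of the bump in each of the $K$ cubes to one point, drawn from the density proportional to $\varphi$ on that cube. Then $P_0$ has constant $p$, and its singular part lies in $\mathcal S(s,1)$.

Samples from $P_1$ and from the mixture can be coupled to agree unless an atom is sampled twice. This has probability at most
$$n^2K(\varepsilon v)^2\le Cn^2\rho^{2\beta+d+d_s}\to0 .$$
Under $P_1$ the estimator has error $o_P(\varepsilon)$. Under the mixture its error is therefore at least $\varepsilon/4$, with probability tending to one. Since $\varepsilon n^{\beta/(2\beta+d)}\to\infty$, the claim follows. □

**Remark 1** (*No joint adaptation*) The laws with constant $p$ in Proposition 2 belong to $\mathcal P(\beta',2,s,1)$ for every $\beta'$, and the minimax exponent of this class tends to $1/2$ as $\beta'\to\infty$. So no estimator attains the minimax exponents for all pairs $(\beta,s)$. More strongly, an estimator that adapts to arbitrarily small $\beta$ when $\nu=0$ has no uniform polynomial rate over $\mathcal S(s,1)$ for any $s>0$, even when $p$ is constant.

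**Remark 2** (*Hausdorff dimension*) The singular parts in Proposition 1 have finite support. Letting $s\uparrow d$ shows that no polynomial rate holds uniformly over all finitely supported $\nu$. A bound on the Hausdorff dimension therefore cannot replace the box counting condition.

**Remark 3** (*Curves*) A measure carried by a curve of bounded length belongs to $\mathcal S(1,A)$ for some $A$. Against a Hölder background, the mass on an unknown curve of this kind can thus be estimated at rate $n^{-1/2}$ in the plane. For $d\ge3$ it can be estimated as well as if the curve were known. We do not know whether the second assertion in Theorem 4(ii) can be achieved at $s=d/2$.

## 5 Appendix: Inequalities

### 5.1 Binomial variables and polynomials

For $\mu,u\in[0,1]$, let $\psi(\mu,u)$ be the expected sign of $B_\mu-B_u$, where $B_\mu$ and $B_u$ are independent binomial variables with $n$ trials and success probabilities $\mu$ and $u$. Then $EY_Q(u)=\psi(P(Q),u)$.

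**Lemma 1** *The function $\psi$ vanishes on the diagonal, is nondecreasing in $\mu$, and is nonincreasing in $u$. Increasing $\mu$ by $a$ increases $\psi$ by at most $2\min(1,na)$. For $0\le\mu\le u\le1/2$,*
$$\psi(\mu,u)\le-c\min\Big(1,\frac{n(u-\mu)}{\sqrt{1+nu}}\Big),$$
*where $c$ is an absolute constant.*

*Proof* Let $f_\mu$ be the binomial probability function with $n-1$ trials, and let $B$ have this law, independently of $B_u$. Differentiation gives
$$\partial_\mu\psi=n\Pr\big(B-B_u\in\{-1,0\}\big),$$
which lies between $n\sum_kf_\mu(k)f_u(k)$ and $n$. Together with antisymmetry and $|\psi|\le1$, this proves all but the last assertion.

Suppose that $0\le n(u-\mu)\le c_1\sqrt{1+nu}$ and $u>0$. By Pinsker's inequality, the squared total variation distance between $f_\mu$ and $f_u$ is at most $n(u-\mu)^2/u$. This is at most $2c_1^2$ if $nu\ge1$, and at most $\sqrt2c_1$ otherwise. For small $c_1$ the distance is thus at most $1/4$.

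By Chebyshev's inequality, some set $I$ of at most $5\sqrt{1+nu}$ integers has $f_u$-mass at least $3/4$. Hence
$$\sum_kf_\mu(k)f_u(k)\ge\frac1{\#I}\Big(\sum_{k\in I}f_\mu(k)\wedge f_u(k)\Big)^2\ge\frac1{20\sqrt{1+nu}} .$$
Integrate in $\mu$, and use monotonicity for larger values of $u-\mu$. □

**Lemma 2** *There are a power of two $b$ and a constant $C$, depending only on $d$ and $\ell$, with the following property. Let $q$ be a polynomial of degree at most $\ell$ on a cube $W$, and let $a\ge0$. If $\int_Wq\ge-a|W|$, and each of the $b^d$ equal subcubes of $W$ contains a point where $q\le a$, then $\|q\|_W\le Ca$.*

*Proof* By scaling, let $W=\mathbb I$. Equivalence of norms gives $\|\nabla q\|_W\le C\|q\|_W$ and $\|q\|_W\le C\int|q|$. The first bound implies $q\le a+C\|q\|_W/b$ on $W$. Therefore
$$\int|q|=2\int\max(q,0)-\int q\le3a+2C\|q\|_W/b .$$
Insert this in the second bound and choose $b$ large. □

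### 5.2 Fractional moments for fractal percolation

**Lemma 3** *Let $1<\alpha\le2$, and let $\mathcal F$ be the set of surviving leaves after $J\ge1$ generations of dyadic percolation in dimension $d$, with retention probability $\pi=2^{-d/\alpha}$. Attach independent centred complex variables $Z_i$ to the leaves, independently of $\mathcal F$. There is $c_\alpha>0$ such that, if $E|Z_i|^\alpha\le c_\alpha/J$ for all $i$, then*
$$E\Big|E_{\mathcal F}\prod_{i\in\mathcal F}(1+Z_i)\Big|^\alpha\le2 .$$

*Proof* For complex $a\ne0$ and $h$,
$$|a+h|^\alpha\le|a|^\alpha+\alpha|a|^{\alpha-2}\operatorname{Re}(\bar ah)+C_\alpha|h|^\alpha,$$
with some $C_\alpha\ge1$. By homogeneity it suffices to take $a=1$. The inequality then follows from Taylor's formula for $|h|\le1/2$, and is immediate for $|h|>1/2$. Thus, for centred $Z$ and all complex $a,a'$,
$$E|a+a'Z|^\alpha\le|a|^\alpha+C_\alpha|a'|^\alpha E|Z|^\alpha,$$
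an inequality of von Bahr–Esseen type [21].

Expand the averaged product as $\sum_I\Pr(I\subset\mathcal F)\prod_{i\in I}Z_i$, where $I$ runs over sets of leaves. Apply the last inequality to one variable at a time. With $c_\alpha=1/(4C_\alpha)$ and $x=1/(4J)$, the moment in question is at most
$$\sum_I\Pr(I\subset\mathcal F)^\alpha\,x^{\#I}.$$

Now $\Pr(I\subset\mathcal F)$ is $\pi$ raised to the number of edges in the subtree joining $I$ to the root. So $\Pr(I\subset\mathcal F)^\alpha=\Pr(I\subset\mathcal F')$, where $\mathcal F'$ is percolation with the critical retention probability $\pi^\alpha=2^{-d}$. The sum therefore equals $E(1+x)^{\#\mathcal F'}=1+g_J$, where
$$g_0=x,\qquad g_{k+1}=(1+2^{-d}g_k)^{2^d}-1 .$$
As long as $g_k\le1$, we have $g_{k+1}\le e^{g_k}-1\le g_k+g_k^2$. Induction gives $g_k\le x+4kx^2\le2x$ for all $k\le J$, which proves the lemma. □
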